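\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\serv}{\mathcal{S}}
\newcommand{\waitD}{\mathcal{W}^{\mathrm{DAPQ}}}
\newcommand{\rhoA}{\rho^{\mathrm{A}}}

\title{A Short Derivation of the Expected Waiting Times in the\\
Two-Class Delayed Accumulating Priority Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Bilodeau and Stanford for the expected
waiting times in the stationary two-class M/M/1 delayed accumulating priority
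queue, with one misprinted initial value corrected. The proof views the
low-priority wait as a busy period whose arrival rate drops when the delay ends,
and it needs neither transforms nor accreditation intervals. This reduction holds
for any service distribution that is common to both classes and has a finite
second moment. For deterministic service, we show that the low-priority formula
of Bilodeau and Stanford is incorrect as stated, and we replace it with a finite
sum that is valid for every delay level.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an \emph{accumulating priority queue} (APQ), a customer earns credit while
waiting, at a rate set by their class, and a free server takes the customer who
holds the most credit. Urgent customers are thereby favoured, but the others are
not postponed indefinitely. This makes the discipline attractive in health care,
where each class of patients has its own waiting time target.

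The expected waiting times in the APQ go back to \citet{kleinrock64}, and the
distributions were found by \citet{stanford14} through their theory of
accreditation intervals. Building on that theory, \citet{mojalal19} studied the
\emph{delayed APQ}, where the lower of two classes earns nothing during its first
$d$ units of waiting and earns at relative rate $b$ afterwards. They expressed the
transform of the low-priority waiting time as a double series. The present paper
concerns the subsequent work of \citet{bilodeau20}, who gave computable
expressions for the expected waits of both classes under exponential service
(their Theorem~1) and deterministic service (their Theorem~2).

Their proof starts from three transform results of \citet{mojalal19}, and so it
rests on the accreditation theory as well. It differentiates these transforms,
subtracts the corresponding series for the \emph{non-preemptive priority queue}
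(NPQ), and evaluates the difference. This is done separately for each service
distribution. The deterministic case also involves the conditional law of a
residual service time and a fivefold sum, and it requires $d$ to be a multiple of
the service time. We know of no other derivation.

We work instead with the amount of work that stands ahead of a low-priority
customer. This is an ordinary M/G/1 workload whose arrival rate is multiplied by
$1-b$ at time $d$, so the mean length of a busy period is all that is needed to
determine the dependence on $b$. The argument covers every stable two-class
M/G/1 delayed APQ whose common service distribution has a finite second moment
(Lemma~\ref{lem:mg1}). One application of the binomial theorem then gives
Theorem~1 of \citet{bilodeau20} for all parameter values, once a misprinted $p$
is read as $\rho$. Their Theorem~2 cannot be proved as stated, because it is
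false (Proposition~\ref{prop:false}). We prove a correct version, in which the
sum is finite and $d$ is any nonnegative real number. No result of
\citet{mojalal19}, \citet{stanford14} or \citet{bilodeau20} is assumed.

Several of the ideas come from earlier work. \citet{kella17} represent the
low-priority wait for $d=0$ as a first passage time with slowed input, and they
note that such a representation extends to nonlinear accumulation. The case $b=1$
is the earliest due date rule, for which Lemma~\ref{lem:mg1} is due to
\citet{goldberg77}, as restated in \citet[Section~3.1]{gupta18}; see also
\citet{sarhangian13} for a first passage analysis of a related dynamic priority
queue. Splitting the wait at time $d$ is the idea of \citet{mojalal19}. From
\citet{bilodeau20} we retain the comparison with the NPQ, the use of the
conservation law, and the uniformized random walk in terms of which their M/M/1
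formula is written. Path counting for static priorities appears in
\citet{vanvianen16}.

Section~\ref{sec:notation} describes the model and lists the classical facts that
we use. Section~\ref{sec:results} states the results and compares them with the
earlier statements, and Section~\ref{sec:conclusions} concludes. The proofs are
in the appendices.

\section{Notation and preliminaries}\label{sec:notation}

Class-1 and class-2 customers arrive at a single server in independent Poisson
streams with rates $\lambda_1,\lambda_2>0$. Service times are independent copies
of a positive random variable $\serv$, with $\EE\serv=1/\mu$ and
$\EE\serv^2<\infty$, and are independent of the arrivals. Write
$\lambda=\lambda_1+\lambda_2$, $\rho_i=\lambda_i/\mu$ and $\rho=\rho_1+\rho_2$.
Throughout, $\rho<1$ and the queue is stationary.

Fix $b\in[0,1]$ and $d\in[0,\infty)$. After waiting for a time $t$, a class-1
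customer holds credit $t$ and a class-2 customer holds credit $b(t-d)^+$. The
server never preempts and never idles while work is present. It selects the
customer with the most credit, breaking ties in order of arrival. Let $\waitD_i$
be the class-$i$ waiting time, and put $\rhoA_1=\rho_1(1-b)$.

Tag a class-2 customer who arrives at time $0$. Let $V$ be the work that they
find in the system, and let $A(t)$ be the class-1 work arriving in $(0,t]$. Since
Poisson arrivals see time averages, $V$ has the stationary M/G/1 workload
distribution, which does not depend on the discipline, and $V$ is independent of
$A$. Define
\[
  X_t=V+A(t)-t,\qquad T=\inf\{t\ge0:X_t=0\},
\]
and, with $T\wedge d=\min\{T,d\}$,
\[
  w=\EE V,\qquad m=\EE[T\wedge d],\qquad h=\EE X_{T\wedge d}.
\]
None of these quantities depends on $b$. We use the following three classical
facts.

\medskip\noindent
\textbf{Stationary workload} \citep[see][]{kleinrock75}\textbf{.}
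\emph{The mean is $w=\lambda\EE\serv^2/(2(1-\rho))$. For exponential service, $V$
is the sum of $N_0$ independent service times, where
$\PP(N_0=i)=(1-\rho)\rho^i$ for $i\ge0$. For $\serv\equiv1$, the formula of
\citet{erlang09} states that}
\begin{equation}\label{eq:erlang}
  \PP(V\le x)=(1-\rho)\sum_{k=0}^{\lfloor x\rfloor}
  e^{\rho(x-k)}\frac{(\rho(k-x))^k}{k!},\qquad x\ge0.
\end{equation}

\noindent
\textbf{Conservation law} \citep{kleinrock65}\textbf{.}
\emph{For a non-preemptive, work-conserving discipline that does not use the
service times of waiting customers, the occupancy-weighted sum of the expected
waits is $\rho w$. In particular,}
\begin{equation}\label{eq:conservation}
  \rho_1\EE\waitD_1+\rho_2\EE\waitD_2=\rho w.
\end{equation}

\noindent
\textbf{Mean busy period.}
\emph{An M/G/1 queue with occupancy $\sigma\in[0,1)$ and initial work $x$ first
empties after an expected time of $x/(1-\sigma)$.}
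Indeed, the initial work, the work that arrives while it is served, the work that
arrives while that is served, and so on, have means $x,\sigma x,\sigma^2x,\dots$

\section{Expected waiting times for a given delay level}\label{sec:results}

We first state the formulas under the assumptions of Section~\ref{sec:notation},
and then explain where they differ from those of \citet{bilodeau20}.

\subsection{Formulas for the waiting times}\label{sec:formulas}

The following lemma is the only place where the priority rule is analysed. It
leaves one number to be computed, which may be either $h$ or $m$.

\begin{lemma}[M/G/1 Reduction]\label{lem:mg1}
\[
  \EE\waitD_2
  =\frac{w}{1-\rho_1}-\frac{\rho_1b\,h}{(1-\rhoA_1)(1-\rho_1)}
  =\frac{w+\rho_1b\,m}{1-\rhoA_1}.
\]
\end{lemma}

For exponential service we compute $h$, which gives Theorem~1 of
\citet{bilodeau20} in its original form.

\begin{theorem}[M/M/1 Expected Waiting Times]\label{thm:mm1}
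Suppose that service is exponential. Let $\nu=\mu+\lambda_1$, $p=\lambda_1/\nu$,
$q=\mu/\nu$ and $r=p+q\rho^2$. For $k\ge1$, define
\begin{gather*}
  x_0^{(k)}=0,\qquad x_k^{(k)}=r^k-p^k,\qquad x_{k+1}^{(k)}=\rho r^k,\\
  x_\ell^{(k)}=p\,x_{\ell-1}^{(k-1)}+q\,x_{\ell+1}^{(k-1)}
  \quad\text{for }1\le\ell\le k-1.
\end{gather*}
Then
\begin{align*}
  \EE\waitD_2={}&\frac{\rho}{\mu(1-\rho_1)(1-\rho)}
  -\frac{\rho_1b}{\mu(1-\rhoA_1)(1-\rho_1)}\times{}\\
  &\left[(1-\rho)\sum_{k=0}^\infty\frac{e^{-\nu d}(\nu d)^k}{k!}
  \sum_{\ell=1}^k\ell x_\ell^{(k)}
  +\rho e^{-\nu d+r\nu d}\left(\frac1{1-\rho}+r\nu d\right)\right],\\
  \EE\waitD_1={}&\frac1{\rho_1}
  \left(\frac{\rho^2}{\mu(1-\rho)}-\rho_2\EE\waitD_2\right).
\end{align*}
\end{theorem}

For deterministic service we compute $m$. This involves only the law of $T$ on
$[0,d]$, which is why no infinite series appears.

\begin{theorem}[M/D/1 Expected Waiting Times]\label{thm:md1}
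Suppose that $\serv\equiv1/\mu$, and let $\delta=\mu d$, which need not be an
integer. Define
\begin{align*}
  Q_j(y)&=e^{-y}\left[\frac{y^j}{j!}
  +(1-\rho_1)\sum_{i=0}^{j-1}\frac{y^i}{i!}\right],\\
  M&=\frac{\rho(1-\rho_1)}{\rho_2}\,\delta
  -\frac{\rho(1-\rho)}{\rho_2^2}\sum_{j=0}^{\lfloor\delta\rfloor}
  \bigl[Q_j(\rho j-\rho_2\delta)-Q_j(\rho_1j)\bigr].
\end{align*}
Then
\begin{align*}
  \EE\waitD_2&=\frac1{\mu(1-\rhoA_1)}
  \left(\frac{\rho}{2(1-\rho)}+\rho_1bM\right),\\
  \EE\waitD_1&=\frac1{\rho_1}
  \left(\frac{\rho^2}{2\mu(1-\rho)}-\rho_2\EE\waitD_2\right).
\end{align*}
\end{theorem}

\begin{remark}
At $d=0$ we have $m=0$, and Lemma~\ref{lem:mg1} gives the value $w/(1-\rhoA_1)$
of \citet{kleinrock64}. At $b=1$ it gives the value
$w+\rho_1\int_0^d\PP(T>t)\,\dee t$ of \citet{goldberg77}.
\end{remark}

\subsection{Comparison with the earlier statements}\label{sec:comparison}

We refer to the arXiv version of \citet{bilodeau20}. Their Theorem~1 differs from
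ours in one symbol: it lists $x_1^{(2)}=qrp$, where the recursion above gives
$x_1^{(2)}=qr\rho$. This is a misprint, since their own proof has
$x_2^{(1)}=\rho r$, and $x_1^{(2)}=qx_2^{(1)}$.

Their Theorem~2 needs more substantial changes. For $d=0$, the stated value of
$\EE\waitD_2$ vanishes at $b=0$. It is in fact the difference
$w/(1-\rho_1)-\EE\waitD_2$. For $d>0$, the statement contains a term
$-1/(n+a+2)$ where their proof produces $+1/(n+a+2)$, but changing this sign is
not enough. Their proof treats the residual service time as uniform and
independent of the number of customers found, whereas the two are dependent
\citep[see][]{adan09}. The next result shows that this affects the answer. It is
not used in the proofs of the results above.

\begin{proposition}\label{prop:false}
Let $\serv\equiv1$ and $d=1$, and fix $\rho\in(0,1)$ and $b\in(0,1]$. For all
sufficiently small $\lambda_1>0$, the expression in Theorem~2 of
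\citet{bilodeau20} differs from $\EE\waitD_2$, with either choice of the sign
above.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

In the stationary two-class M/G/1 delayed APQ with a common service distribution
of finite variance, both expected waits are rational functions of $b$ that depend
on the delay only through $m=\EE[T\wedge d]$. This follows from the mean busy
period and the conservation law. The M/M/1 formulas of \citet{bilodeau20} and a
corrected M/D/1 formula are then short calculations. Our argument does not give
the distribution of the class-1 waiting time, since the conservation law concerns
only means.

\appendix

\section{Proofs from Section~\ref{sec:formulas}}

\begin{proof}[Proof of Lemma~\ref{lem:mg1}]
Everyone present at time $0$ stays ahead of the tagged customer, and later
class-2 arrivals stay behind. A class-1 customer who arrives at time $u>0$ is
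ahead at time $t$ exactly when $t-u>b(t-d)^+$, that is, when
\[
  u<g(t):=t-b(t-d)^+.
\]
As $g$ is nondecreasing, a customer who gets ahead stays ahead. The server works
only on the customers who are ahead until none is left, and then takes the tagged
customer. Hence $\waitD_2$ is the first zero of
\[
  V+A(g(t))-t.
\]
(A tie $u=g(t)$ matters only if $t$ is $V$ plus finitely many service times. This
has probability zero, since each arrival time has a density and is independent of
these variables.)

Up to time $d$ this process equals $X_t$. Its input over the next $s$ units of
time is $A(d+(1-b)s)-A(d)$, which is a compound Poisson process with occupancy
$\rhoA_1$, independent of the past. So the wait consists of $T\wedge d$ followed
by a busy period with occupancy $\rhoA_1$ and initial work $X_{T\wedge d}$, the
latter being zero if $T\le d$. This gives the first of the two identities
\[
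  \EE\waitD_2=m+\frac{h}{1-\rhoA_1},\qquad
  \frac{w}{1-\rho_1}=m+\frac{h}{1-\rho_1}.
\]
The second is the case $b=0$ of the first, because the wait is then $T$, a single
busy period with occupancy $\rho_1$ and initial work $V$. In particular, $h$ is
finite. Since $\rho_1-\rhoA_1=\rho_1b$, eliminating $m$ gives the first formula
of the lemma, and eliminating $h$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm1}]
Here $w=\rho/(\mu(1-\rho))$. By Lemma~\ref{lem:mg1} and \eqref{eq:conservation},
it suffices to show that the square bracket in the theorem equals $\mu h$.

Until time $T$, the process $X$ is the workload of an M/M/1 queue with arrival
rate $\lambda_1$ that starts with $N_0$ customers. Its queue length jumps at rate
$\nu$, up with probability $p$ and down with probability $q$. Let $Z_0=N_0,Z_1,\dots$
be the random walk on $\mathbb{Z}$ with these steps, and let $K$ be an independent
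Poisson variable with mean $\nu d$. By memorylessness, each customer present at
time $d$ has mean remaining work $1/\mu$. Therefore
\begin{equation}\label{eq:walk}
  \mu h=(1-\rho)\EE\sum_{\ell\ge1}\ell y_\ell^{(K)},
  \quad\text{where}\quad
  y_\ell^{(k)}=\frac{\PP(Z_0,\dots,Z_k>0,\ Z_k=\ell)}{1-\rho}.
\end{equation}

Let $\ell\ge\max\{k,1\}$. A $k$-step path that ends at $\ell$ and has $j$ downward
steps starts at $\ell-k+2j\ge0$, so
\[
  \frac{\PP(Z_k=\ell)}{1-\rho}
  =\sum_{j=0}^k\binom kj p^{k-j}q^j\rho^{\ell-k+2j}=\rho^{\ell-k}r^k.
\]
Such a path can visit $0$ only if $\ell=k$ and it climbs straight from $0$, and
that path contributes $p^k$. Thus $y_k^{(k)}=r^k-p^k$, and
$y_\ell^{(k)}=\rho^{\ell-k}r^k$ for $\ell>k$. Moreover $y_0^{(k)}=0$, and
conditioning on the last step gives
$y_\ell^{(k)}=py_{\ell-1}^{(k-1)}+qy_{\ell+1}^{(k-1)}$ for $k,\ell\ge1$. These
are the relations that define $x$, so $y_\ell^{(k)}=x_\ell^{(k)}$ for
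$1\le\ell\le k$. Summing the geometric terms with $\ell>k$ in \eqref{eq:walk},
we obtain
\[
  \mu h=\EE\left[(1-\rho)\sum_{\ell=1}^K\ell x_\ell^{(K)}
  +\rho r^K\left(\frac1{1-\rho}+K\right)\right].
\]
This is the required bracket, because $\EE r^K=e^{-\nu d+r\nu d}$ and
$\EE[Kr^K]=r\nu d\,e^{-\nu d+r\nu d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:md1}]
Rescale time so that $\mu=1$, and hence $\delta=d$ and $w=\rho/(2(1-\rho))$. By
Lemma~\ref{lem:mg1} and \eqref{eq:conservation}, it suffices to show that $m=M$.
For real $y$, put $e_n(y)=e^{-y}y^n/n!$, with $e_n=0$ for $n<0$, and put
$\phi_n=e_n-\rho_1e_{n-1}$. Then $Q_j=\phi_0+\dots+\phi_j$ and
$e_n'=e_{n-1}-e_n$, so
\[
  Q_j'=-\phi_j,\qquad Q_j''=\phi_j-\phi_{j-1}.
\]

Given $V=x>0$, the time $T$ has the Borel--Tanner law \citep{tanner53},
\begin{equation}\label{eq:tanner}
  \PP(T=x+n\mid V=x)=\frac{x}{x+n}\,e_n(\rho_1(x+n))=\phi_n(\rho_1(x+n)),
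  \qquad n\ge0.
\end{equation}
To see this, note that $T=x+n$ exactly when there are $n$ class-1 arrivals in
$(0,x+n]$ and their times $u_1<\dots<u_n$ satisfy $u_i\le x+i-1$. The volume
$I_n(x)$ of this set of times obeys $I_0=1$ and
$I_n(x)=\int_0^xI_{n-1}(x+1-u_1)\,\dee u_1$. Induction gives
$I_n(x)=x(x+n)^{n-1}/n!$, and multiplying by $\rho_1^ne^{-\rho_1(x+n)}$ gives
\eqref{eq:tanner}.

By \eqref{eq:erlang}, $V$ has an atom $1-\rho$ at zero and otherwise has density
\[
  v(x)=\rho(1-\rho)\sum_{0\le k\le x}(e_k-e_{k-1})(\rho(k-x)).
\]
So $T$ has the same atom, and otherwise has density
\[
  \sum_{0\le n\le t}\phi_n(\rho_1t)\,v(t-n)
  =\rho(1-\rho)\sum_{0\le j\le t}Q_j''(\rho j-\rho_2t).
\]
Here we collected the terms with $n+k=j$ and used the binomial theorem in the form
$\sum_{n+k=j}e_n(y)e_k(z)=e_j(y+z)$, with $y=\rho_1t$ and $z=\rho(j-t)$. Taylor's
formula gives
\[
  \rho_2^2\int_j^d(d-t)\,Q_j''(\rho j-\rho_2t)\,\dee t
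  =Q_j(\rho j-\rho_2d)-Q_j(\rho_1j)-\rho_2(d-j)\,\phi_j(\rho_1j),
\]
and $\phi_j(\rho_1j)$ equals $1$ for $j=0$ and $0$ for $j\ge1$. Consequently,
\[
  \EE(d-T)^+=(1-\rho)d+\frac{\rho(1-\rho)}{\rho_2^2}
  \left(\sum_{j=0}^{\lfloor d\rfloor}
  \bigl[Q_j(\rho j-\rho_2d)-Q_j(\rho_1j)\bigr]-\rho_2d\right).
\]
As $m=d-\EE(d-T)^+$ and $\rho_2+1-\rho=1-\rho_1$, this says that $m=M$.
\end{proof}

\section{Proof from Section~\ref{sec:comparison}}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $N=\lceil V\rceil$ be the number of customers found, and let
$\pi_i=\PP(N=i)$. The law of $V$ depends only on $\rho$. By
Lemma~\ref{lem:mg1}, the expression in question is correct if and only if $h$
equals
\[
  h^\pm=e^{-\lambda_1}\sum_{j=1}^\infty\sum_{k=2}^{j+1}\sum_{a=0}^{j+1-k}
  \frac{(-1)^a\lambda_1^{j+1-k}}{(j+1-k-a)!\,a!}
  \sum_{n=0}^{k-1}\frac{\pi_{k-n}\lambda_1^n}{n!}
  \left[\frac{j-1}{n+a+1}\pm\frac1{n+a+2}\right],
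\]
where the minus sign is the printed one. With $i=k-n$ and $s=j+1-k$, the sum over
$a$ is bounded in absolute value by $\pi_i(i+n+s)2^s/(s!\,n!)$, which is summable
over $i,n,s$. As $\lambda_1\downarrow0$, only the terms with $n=s=0$ survive, so
\[
  h^\pm\longrightarrow\EE(N-2)^+\pm\tfrac12\PP(N\ge2).
\]
On the other hand, $(V-1)^+\le X_{T\wedge1}\le(V-1)^++A(1)$. Writing $R=V-N+1$
for the residual service time when $N\ge1$, we get
\[
  h\longrightarrow\EE(V-1)^+=\EE(N-2)^++\EE[R;\,N\ge2].
\]
Given only that the server is busy, $R$ is uniform on $(0,1)$, so
$\EE[R;\,N\ge1]=\frac12\PP(N\ge1)$. But $v(x)=\rho(1-\rho)e^{\rho x}$ is strictly
increasing on $(0,1)$, so $\EE[R;\,N=1]>\frac12\PP(N=1)$. Hence
$0<\EE[R;\,N\ge2]<\frac12\PP(N\ge2)$, and the limit of $h$ lies strictly between
the limits of $h^-$ and $h^+$.
\end{proof}

\end{document}
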